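# Non-Convergence of $k$-tuple Frequencies in Mutation Systems: Limit Polytopes and a Sharp Bound on the Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutation systems model data kept in the DNA of a living organism. At every step, a uniformly chosen symbol is replaced by a random non-empty word of bounded length. Elishco proved, under spectral assumptions, that the frequencies of $k$-tuples converge in probability when the replacements of all symbols have the same mean length. He left the general case open.

We settle the question for words whose length tends to infinity. Over at most four symbols, and hence over the DNA alphabet, the frequencies converge almost surely. Over five symbols they need not converge even in probability. Over any finite alphabet they converge in distribution, and their limit points almost surely form a convex polytope. If this polytope has dimension $D\ge1$ and $q$ vertices, then the length after $n$ steps is $n^{r/(r+1)+o(1)}$ for an integer $r\ge2$, and the alphabet has at least $q+(r-2)(D+1)+3$ symbols. For $k>D$, we attain this bound for every $r\ge 2$ and every polytope, up to affine equivalence. We also show that, for every $k$, the $k$-substitution matrix does not determine whether the frequencies converge.

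## I. Introduction

Information written into the DNA of a living organism keeps changing after it is written. Duplications and substitutions accumulate, so the stored word becomes longer and its composition drifts. The frequencies of $k$-tuples describe this composition, and their limits have been used to bound the entropy of the mutation process [12]. It is therefore important to know when the limits exist.

Lou, Schwartz, Bruck and Farnoud [12] proved almost sure convergence for two families of duplication systems. Elishco [4] studied systems in which a single symbol is replaced by a random word, and introduced the $k$-substitution matrix. Assuming that the mean length of the replacement does not depend on the symbol, and under conditions on the spectrum, he proved convergence in probability to an eigenvector of this matrix. Koram and Elishco [11] later obtained a central limit theorem under the same restriction on the length. Convergence without this restriction is posed as an open question in [4, Section V].

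Our aim is to determine how far convergence extends. A word of bounded length can oscillate for trivial reasons, so we consider words whose length tends to infinity. For such words, the expected frequency always converges. The frequency itself converges over four symbols, but over five symbols it can approach every point of $[0,1]$ infinitely often. Our main result is a sharp lower bound on the number of symbols needed to produce a given set of limit points at a given rate of growth. For example, over $d\ge5$ symbols, the largest growth exponent compatible with non-convergence is exactly $1-1/\lceil d/2\rceil$.

Several of our tools come from urn models and branching processes. The closest work is that of Janson [9], who proves strong laws for triangular urns and shows that they can fail when balls are removed [9, Examples 14.14 and 14.15]. The idea of a critical type sustained by immigration, which drives our examples, is taken from there. Limit laws for critical decomposable branching processes are due to Foster and Ney [6]. Barczy and Bezdány [3] prove functional convergence to iterated integrals of squared Bessel processes when the mean matrix is triangular with unit diagonal; see [8] for the primitive case. Our scaling limit has the same form. The case of linear growth, which we include for completeness, is close to results in [10] and [16].

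These works count individuals of each type. We need the arrangement of the symbols as well, for an arbitrary reducible law, and with almost sure error bounds. The new results are the description of the limit set, the bound on the alphabet, and the constructions.

Section II fixes notation and collects the tools. Section III describes the long-term behavior of every growing system. Section IV contains the lower bound, the matching construction, and examples that show the limits of the substitution matrix. Section V concludes, and one technical proof appears in the appendix.

## II. Preliminaries

Let $\mathcal A$ be an alphabet of size $d$, and fix $k\ge1$. For a non-empty word $v$ and $u\in\mathcal A^k$, let $\mathbf{ct}_v(u)$ be the number of positions of $v$ at which $u$ starts. Coordinates are taken modulo $|v|$, also when $|v|<k$. The frequency vector is $\mathbf{fr}_v=\mathbf{ct}_v/|v|$. It is *shift-invariant*: its marginals on the first and on the last $k-1$ coordinates agree.

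We write $\|\cdot\|$ for the $\ell_1$ norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\Rightarrow$ for convergence in distribution. The letter $K$ denotes constants that do not depend on time.

Concatenation affects only the tuples that start in the last $k-1$ positions of a factor. Hence
$$\Big\|\mathbf{ct}_{v^{(1)}\cdots v^{(m)}}-\sum_{i=1}^m\mathbf{ct}_{v^{(i)}}\Big\|\le 2km. \tag{1}$$
The left side is zero if the factors have a common prefix of length $k-1$.

**Definition II.1** ([4]). A **mutation law** assigns to each $a\in\mathcal A$ a random non-empty word $\vartheta(a)$ with finitely many possible values. A **mutation system** $S$ starts from a word $S(0)=w$. The word $S(n+1)$ is obtained by choosing a uniformly random position of $S(n)$ and replacing its symbol $a$ by an independent copy of $\vartheta(a)$.

As in the examples of [4], deterministic rules such as $\vartheta(a)=a$ are allowed. We assume that $|w|\ge k$.

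**Definition II.2.** The **growth event** is $\mathcal G=\{|S(n)|\to\infty\}$. A trajectory has **order** $r$ if $|S(n)|=n^{r/(r+1)+o(1)}$. Its **limit set** $\Delta$ is the set of limit points of the sequence $\mathbf{fr}_{S(n)}$.

We recall the **$k$-substitution matrix** $\mathbf M^{(k)}$. To form column $v\in\mathcal A^k$, mutate one position of $v$ and count the $k$-tuples that start at the first symbol of $v$, or inside its image if that symbol was mutated. Take the expectation and sum over the $k$ positions. We put $\mathbf M=\mathbf M^{(1)}$, so $\mathbf M_{b,a}$ is the expected number of symbols $b$ in $\vartheta(a)$.

Let $\mathbf G=\mathbf M^{(k)}-k\mathbf I$, and let $v[i]$ denote $v$ after a mutation at position $i$. Grouping the tuples of $v[i]$ by the position of $v$ at which they start gives, as in [4, Lemma III.9],
$$\sum_i\mathbb E\big[\mathbf{ct}_{v[i]}-\mathbf{ct}_v\big]=\mathbf G\,\mathbf{ct}_v\qquad(|v|\ge k). \tag{2}$$

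Following Athreya and Karlin [2], we pass to continuous time and let every symbol mutate independently at rate $1$. Let $W_v(t)$ be the word at time $t$ when starting from $v$. It is a concatenation of independent words, one for each symbol of $v$. Write
$$W=W_w,\qquad L(t)=|W(t)|,\qquad \mathbf N(t)=\mathbf{ct}_{W(t)}.$$
Let $z_a(t)$ be the number of symbols $a$ in $W(t)$, and let $\mathcal F_t$ be the history up to time $t$. Since the replacements have bounded length, the number of mutations in a bounded time interval has finite moments of all orders.

If $t_n$ is the time of the $n$th mutation, we may take $S(n)=W(t_n)$. The integral $\int_0^{t_n}L$ is a sum of $n$ independent standard exponential variables, so
$$\frac1n\int_0^{t_n}L(s)\,ds\to1\quad\text{almost surely.} \tag{3}$$

By (2), $\mathbf X(t)=\mathbf N(t)-\mathbf N(0)-\int_0^t\mathbf G\mathbf N(s)\,ds$ is a martingale with bounded jumps. For a linear map $f$, Doob's inequality gives
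$$\mathbb E\sup_{s\le t}\|f(\mathbf X(s))\|^2\le K\sum_a\int_0^t\mathbb E z_a(s)\,ds, \tag{4}$$
where the sum is over the symbols whose mutation can change $f(\mathbf N)$.

For an integer $j\ge0$, let $\omega_j=\sup_{0\le s\le1}\|\mathbf X(j+s)-\mathbf X(j)\|$. Given $\mathcal F_j$, the number of mutations in $(j,j+1]$ is a sum of $L(j)$ variables with bounded second moments. The Burkholder–Davis–Gundy inequality therefore yields
$$\mathbb E\omega_j^2\le K\,\mathbb EL(j),\qquad \mathbb E\omega_j^4\le K\,\mathbb E[L(j)^2]. \tag{5}$$
By variation of constants,
$$\mathbf N(t)=e^{t\mathbf G}\mathbf N(0)+\sum_{0\le j\le t}e^{(t-j)\mathbf G}\mathbf V_j(t),\qquad \mathbf V_j(t)=\int_{(j,\min(j+1,t)]}e^{(j-s)\mathbf G}\,d\mathbf X(s). \tag{6}$$
Integration by parts gives $\|\mathbf V_j(t)\|\le K\omega_j$, and $\mathbf V_j(t)$ is constant for $t\ge j+1$.

The matrix $e^{t\mathbf G}$ is non-negative, and its column $u$ is at most $e^{t\mathbf G}\mathbf{ct}_u$, whose norm is $\mathbb E|W_u(t)|$. Using the words $a^k$ for the lower bound, we get
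$$\max_a\mathbb E|W_a(t)|\le\|e^{t\mathbf G}\|\le k\max_a\mathbb E|W_a(t)|. \tag{7}$$
Thus the largest real part of an eigenvalue of $\mathbf G$ is $\rho(\mathbf M)-1\ge0$, for every $k$. Since $\mathbf G+k\mathbf I$ is non-negative, this number is itself an eigenvalue, and all other eigenvalues have smaller real part [7, Chapter 8].

Draw an edge $a\to b$ when $\mathbf M_{b,a}>0$. A **class** is a strongly connected component of this graph. For a set of symbols $C$, let $\mathbf M_C$ be the corresponding principal submatrix. A class $C$ is **critical** if $\rho(\mathbf M_C)=1$, and we then call its symbols critical. It is **singular** if, for every $a\in C$, the word $\vartheta(a)$ always contains exactly one symbol from $C$. Singular classes are critical.

For a critical class, let $\varphi_C$ and $\pi_C$ be the positive left and right eigenvectors of $\mathbf M_C$, with $\|\pi_C\|=1$ and $\varphi_C\pi_C=1$. If $C$ is singular, then $\varphi_C$ is the all-ones vector. Extend $\varphi_C$ by zero outside $C$, and additively to words. Set
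$$\nu_C(a)=\mathbb E\big[(\varphi_C(\vartheta(a))-\varphi_C(a))^2\big],\qquad \sigma_C^2=\sum_{a\in C}\nu_C(a)\pi_C(a).$$
The following facts are classical.

**Lemma II.3.** *A critical class $C$ is singular if and only if $\sigma_C=0$. If $C$ is a non-singular class with $\rho(\mathbf M_C)\le1$ and no edge enters $C$, then almost surely its symbols eventually disappear.*

*Proof:* A singular class clearly has $\sigma_C=0$. Conversely, let $\sigma_C=0$ and let $a$ minimize $\varphi_C$ on $C$. Then $\vartheta(a)$ contains exactly one symbol of $C$, which is again a minimizer. By irreducibility all symbols of $C$ are minimizers, so $C$ is singular.

For the second statement, if $\rho(\mathbf M_C)<1$ then the expected number of symbols from $C$ tends to zero. If $\rho(\mathbf M_C)=1$, then $\varphi_C(W(t))$ is a non-negative martingale whose jumps take finitely many values, so it is eventually constant. While a symbol of $C$ is present, the conditional probability of a non-zero jump in the next time unit is bounded below. The conditional Borel–Cantelli lemma finishes the proof. ∎

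Finally, we use the following special case of a diffusion approximation theorem.

**Theorem II.4** ([5, Chapter 7, Theorem 4.1]). *Let $\beta,\sigma\in[0,\infty)^m$. For $T\ge1$, let $\xi^T(s)=\xi^T(0)+\beta s+X^T(s)$, where $X^T$ is a square-integrable martingale in $\mathbb R^m$ with continuous predictable covariation. Suppose that $\|\xi^T(0)\|$ and all jumps are at most $K/T$, and that for all $i,j$ and $s_0$,*
$$\sup_{s\le s_0}\Big|\langle X^T_i,X^T_j\rangle_s-\mathbb 1_{[i=j]}\,\sigma_i^2\int_0^s(\xi_i^T)^+\Big|\to0\quad\text{in probability as }T\to\infty.$$
*Then $\xi^T\Rightarrow\xi$ as processes, where $\xi(0)=0$ and $d\xi_i=\beta_i\,ds+\sigma_i\sqrt{\xi_i^+}\,dB_i$ for independent Brownian motions $B_i$.*

The well-posedness required in [5] holds by the Yamada–Watanabe theorem. If $\sigma_i=0$, then $\xi_i(s)=\beta_is$. If $\beta_i,\sigma_i>0$, then $\xi_i$ is a multiple of a squared Bessel process. It is continuous and non-negative, and $\xi_i(s)>0$ almost surely for each $s>0$ [13, Chapter XI].

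## III. Growing mutation systems

In this section we place no further condition on the mutation law. We prove the following theorem.

**Theorem III.1.** *Let $S$ be a mutation system with $|w|\ge k$. Almost surely on $\mathcal G$, one of the following holds.*

1. *The ratio $|S(n)|/n$ has a positive limit, and $\Delta$ is a point.*
2. *The trajectory has an integer order $r\ge1$, and $\Delta$ is a convex polytope. If $r=1$, then $\Delta$ is a point.*

*If $\Pr(\mathcal G)>0$, then conditionally on $\mathcal G$ the vector $\mathbf{fr}_{S(n)}$ converges in distribution. In particular, $\mathbb E[\mathbf{fr}_{S(n)}\mid\mathcal G]$ converges. Conditionally on $\mathcal G$, the vector converges in probability if and only if $\Delta$ is almost surely a point.*

We first illustrate the second case.

**Example III.2.** Let $\mathcal A=\{\mathsf s,\mathsf b_0,\mathsf b_1,0,1\}$ and $w=\mathsf s$. For $x\in\{0,1\}$, let
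$$\vartheta(\mathsf s)=\mathsf s\mathsf b_0\mathsf b_1,\qquad \vartheta(\mathsf b_x)=\begin{cases}\mathsf b_x\mathsf b_x&\text{w.p. }1/2\\ x&\text{w.p. }1/2,\end{cases}\qquad \vartheta(x)=x.$$
Lemma IV.3 will show that $|S(n)|=n^{2/3+o(1)}$, and that every point of $[0,1]$ is almost surely a limit point of the frequency of $0$. Informally, the number of symbols $\mathsf b_x$ has mean and fluctuations of the same order $t$. On every new time scale, either of the two populations may produce almost the entire word.

### A. Reduction to settled words

Let $R(v)$ be the set of symbols reachable from the symbols of $v$, including those symbols. The set $R(W(t))$ is non-increasing, so it eventually equals a random set $R_\infty$. A *source* of $R(v)$ is a class in $R(v)$ that no edge enters from the rest of $R(v)$. The word $v$ contains a symbol of each source.

**Definition III.3.** A word $v$ is **settled** if $\rho(\mathbf M_{R(v)})=1$ and every source of $R(v)$ is singular.

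Mutations of a settled word preserve the number of symbols from each source. Hence all its descendants are settled and have the same set $R(v)$.

**Lemma III.4.** *Almost surely, either case 1 of Theorem III.1 holds or some $S(n)$ is settled.*

*Proof:* Fix a possible value $R$ of $R_\infty$, and put $\lambda=\rho(\mathbf M_R)-1\ge0$. Suppose that $\lambda=0$ and that $R$ has a non-singular source. Once $R(W(t))=R$, this source dies out by Lemma II.3 and is then no longer reachable. So $\Pr(R_\infty=R)=0$. It remains to prove that case 1 holds on $\{R_\infty=R\}$ when $\lambda>0$.

Restrict the law to the alphabet $R$. By the Jordan decomposition, $t^{-\alpha}e^{-\lambda t}e^{t\mathbf G}\to\Pi$ for some integer $\alpha\ge0$ and some non-negative matrix $\Pi\ne0$. Start from any word over $R$ of length at least $k$, and multiply (6) by $t^{-\alpha}e^{-\lambda t}$. The $j$th summand converges, and for $t\ge1$ it is bounded by $Ke^{-\lambda j}\omega_j$. By (5), $\sum_je^{-\lambda j}\mathbb E\omega_j<\infty$. Thus $t^{-\alpha}e^{-\lambda t}\mathbf N(t)$ converges almost surely and in $L^1$, and its limit has mean $\Pi\mathbf N(0)$.

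This mean is non-zero for some starting word. Consequently, some $b\in R$ satisfies $\limsup t^{-\alpha}e^{-\lambda t}|W_b(t)|>0$ with positive probability.

Return to the original system, and let $E=\{\limsup t^{-\alpha}e^{-\lambda t}L(t)>0\}$. If $R(W(j))=R$, then $b$ is reachable from a symbol of $W(j)$. So $\Pr(E\mid\mathcal F_j)$ is at least a positive constant. By Lévy's zero–one law, $E$ holds almost surely on $\{R_\infty=R\}$.

By the Markov property at integer times, $t^{-\alpha}e^{-\lambda t}\mathbf N(t)$ converges on this event, and we have just shown that the limit is non-zero. Hence the frequencies converge, and (3) gives $|S(n)|/n\to\lambda$. ∎

### B. Expected counts

Until the proof of Theorem III.1, we assume that $w$ is settled. We discard the unreachable symbols, so that $\mathcal A=R(w)$.

Define the **level** $\ell(a)$ by letting $\ell(a)+1$ be the largest number of critical classes met by a path from $a$. Put $r=\max_a\ell(a)$. We use three observations.

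- A class with no outgoing edge has column sums at least $1$ and spectral radius at most $1$. It is therefore critical, and all its replacements have length $1$. These *closed* classes are exactly the critical classes of level $0$.
- No edge increases the level, and an edge that leaves a critical class decreases it.
- Every symbol is reachable from a source. Hence the symbols of level $r$, which we call **top** symbols, lie in sources. Their number in $W(t)$ is positive and constant.

If $r=0$, the length is constant. We assume from now on that $r\ge1$. The next lemma is a form of Rothblum's index theorem [14].

**Lemma III.5.** *As $t\to\infty$, we have $\mathbb E|W_a(t)|=\Theta(t^{\ell(a)})$ and $\mathbb Ez_b(t)=O(t^{r-\ell(b)})$. If $b$ is not critical, then $\mathbb Ez_b(t)=O(t^{r-\ell(b)-1})$.*

*Proof:* The expected number of symbols $b$ in $W_a(t)$ is the $(b,a)$ entry of $e^{t(\mathbf M-\mathbf I)}$. Since $\mathbf M$ is block triangular, this entry is a finite sum over paths of classes from $a$ to $b$. Each term is a convolution of the matrices $e^{t(\mathbf M_C-\mathbf I)}$ along the path, separated by non-zero non-negative blocks of $\mathbf M$.

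Each matrix $e^{t(\mathbf M_C-\mathbf I)}$ is positive for $t>0$. It converges to $\pi_C\varphi_C$ if $C$ is critical, and decays exponentially otherwise. So a path with $\kappa\ge1$ critical classes contributes $\Theta(t^{\kappa-1})$, and a path with none contributes an exponentially small term. Extending the path beyond $b$ shows that $\kappa-1\le r-\ell(b)$, with strict inequality if $b$ is not critical. ∎

Let $\mathbf P$ be the spectral projection of $\mathbf G$ for the eigenvalue $0$. By (7) and Lemma III.5, $\mathbf G^{r+1}\mathbf P=0$, while $e^{t\mathbf G}(\mathbf I-\mathbf P)$ decays exponentially. For $j\ge1$, define
$$\mathbf g_j(a)=\tfrac1k\,\mathbf G^j\mathbf P\,\mathbf{ct}_{a^k}.$$
By (1), $e^{t\mathbf G}\mathbf{ct}_v=\sum_i\mathbb E\,\mathbf{ct}_{W_{v_i}(t)}+O(1)$ whenever $|v|\ge k$. Taking $v=a^k$, and then comparing polynomial coefficients for a general $v$, we obtain
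$$\mathbb E\,\mathbf{ct}_{W_a(t)}=\sum_{j\ge1}\frac{t^j}{j!}\mathbf g_j(a)+O(1),\qquad \mathbf G^j\mathbf P\,\mathbf{ct}_v=\sum_i\mathbf g_j(v_i)\quad(j\ge1). \tag{8}$$
In particular, $\mathbf g_j(a)=0$ for $j>\ell(a)$, and $\mathbf g_j(a)$ is non-negative and non-zero for $j=\ell(a)$. Applying $\mathbf G^j\mathbf P$ to (2) with $v=a^k$ gives
$$\sum_b\mathbf M_{b,a}\,\mathbf g_j(b)-\mathbf g_j(a)=\mathbf g_{j+1}(a)\qquad(j\ge1). \tag{9}$$

The next lemma is the source of our lower bound. It says that a direction available at one level must be available at every lower positive level.

**Lemma III.6.** *For every critical class $C$ of level $j\ge1$, there is a non-negative vector $\mathbf h_C\neq0$ such that $\mathbf g_j(a)=\varphi_C(a)\mathbf h_C$ for all $a\in C$. If $\mathcal V_j$ is the linear span of these vectors, then*
$$\mathcal V_r\subseteq\mathcal V_{r-1}\subseteq\dots\subseteq\mathcal V_1 .$$

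*Proof:* For $a\in C$, equation (9) reads $\sum_{b\in C}\mathbf M_{b,a}\mathbf g_j(b)=\mathbf g_j(a)$. The eigenvalue $1$ of $\mathbf M_C$ is simple, which gives $\mathbf h_C$.

Let $Q_j$ be the set of non-critical symbols of level $j$. For $a\in Q_j$, equation (9) shows that
$$\mathbf g_j(a)-\sum_{b\in Q_j}\mathbf M_{b,a}\mathbf g_j(b)\in\mathcal V_j.$$
Since $\mathbf I-\mathbf M_{Q_j}$ is invertible, $\mathbf g_j(b)\in\mathcal V_j$ for every $b$ of level at most $j$.

Now let $C$ be critical of level $j+1$. Multiply (9) by $\pi_C(a)$ and sum over $a\in C$. Since $\mathbf M_C\pi_C=\pi_C$, the terms with $b\in C$ cancel, and
$$\mathbf h_C=\sum_{b\notin C}\Big(\sum_{a\in C}\mathbf M_{b,a}\pi_C(a)\Big)\mathbf g_j(b).$$
Only symbols of level at most $j$ contribute, so $\mathbf h_C\in\mathcal V_j$. ∎

### C. The limit set

Call a process $Y$ **negligible** if $\mathbb E\sup_{s\le t}\|Y(s)\|=O(t^{r-1/4})$. By Markov's inequality at the times $2^i$ and the Borel–Cantelli lemma, a negligible process is almost surely $O(t^{r-1/5})$.

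Let $\mathcal C$ be the set of critical classes of level $r-1$, and put $Z_C(t)=\varphi_C(W(t))$. Let $H$ consist of the top symbols and the non-critical symbols of level $r-1$. By Lemma III.5,
$$\mathbb Ez_a(t)\le K\qquad(a\in H). \tag{10}$$
We write $(\mathcal If)(t)=\int_0^tf(s)\,ds$.

**Claim III.7.** *If $r=1$, then $\mathbf N(t)-t\mathbf y$ is negligible for a constant vector $\mathbf y\ne0$. If $r\ge2$, then $\mathbf N-\sum_{C\in\mathcal C}\mathbf h_C\,\mathcal I^{r-1}Z_C$ is negligible.*

*Proof:* For $j\ge0$, put $\mathbf Y_j=\mathbf G^j\mathbf P\mathbf N$ and $\mathbf X_j=\mathbf G^j\mathbf P\mathbf X$. Then
$$\mathbf Y_j=\mathbf Y_j(0)+\mathbf X_j+\mathcal I\mathbf Y_{j+1}. \tag{11}$$
By (8), only mutations of symbols of level at least $j$ change $\mathbf Y_j$. So (4) and Lemma III.5 give
$$\Big(\mathbb E\sup_{s\le t}\|\mathcal I^j\mathbf X_j(s)\|^2\Big)^{1/2}=O\big(t^{j+(r-j+1)/2}\big)=O\big(t^{(r+j+1)/2}\big). \tag{12}$$
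The top classes are singular. Hence, by (8) and Lemma III.6, $\mathbf Y_r$ is a non-zero constant.

We first show that $(\mathbf I-\mathbf P)\mathbf N$ is negligible. By (6), there is $\gamma>0$ such that
$$\|(\mathbf I-\mathbf P)\mathbf N(t)\|\le K+K\sum_{j\le t}e^{-\gamma(t-j)}\omega_j .$$
By (5), the right side has $L^2$ norm $O(t^{r/2})$. Iterating (11) for $j\le r-1$ and using (12) shows that $\mathbf P\mathbf N(t)$ has $L^2$ norm $O(t^r)$. Therefore $\mathbb E[L(t)^2]=O(t^{2r})$. The second bound in (5) now gives
$$\mathbb E\max_{j\le t}\omega_j\le\Big(\sum_{j\le t}\mathbb E\omega_j^4\Big)^{1/4}=O\big(t^{(2r+1)/4}\big).$$
This is $O(t^{r-1/4})$ because $r\ge1$.

It remains to treat $\mathbf P\mathbf N=\mathbf Y_0$. Let $r\ge2$. By (11) and (12), $\mathbf Y_0-\mathcal I^{r-1}\mathbf Y_{r-1}$ is negligible. By (8),
$$\mathbf Y_{r-1}=\sum_{C\in\mathcal C}\mathbf h_CZ_C+\sum_{a\in H}\mathbf g_{r-1}(a)z_a .$$
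By (10), the last sum is negligible after applying $\mathcal I^{r-1}$.

Let $r=1$, so that $\mathbf Y_0(t)=\mathbf Y_0(0)+\mathbf X_0(t)+t\mathbf Y_1$. Suppose that $v'$ is obtained from $v$ by mutating a symbol of a closed class. The later evolution at this position is an irreducible finite Markov chain in continuous time, whose limiting law does not depend on its initial state. Thus $e^{t\mathbf G}(\mathbf{ct}_v-\mathbf{ct}_{v'})\to0$, which forces $\mathbf P\mathbf{ct}_v=\mathbf P\mathbf{ct}_{v'}$. All symbols outside the closed classes belong to $H$. So $\mathbf X_0$ is negligible by (4) and (10). ∎

The proof of the next lemma is given in the appendix.

**Lemma III.8.** *Let $r\ge2$. There are constants $\beta_C\ge0$, $C\in\mathcal C$, which depend on $w$ only through $R(w)$ and the number of symbols from each top class, with the following properties.*

1. *If $C$ is not a source, then $\beta_C>0$.*
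2. *If $C$ is singular, then $\mathcal I^{r-1}Z_C(t)-\beta_Ct^r/r!$ is negligible.*
3. *As $T\to\infty$, the processes $s\mapsto T^{-r}(\mathcal I^{r-1}Z_C)(Ts)$ converge jointly in distribution to $\mathcal I^{r-1}\xi_C$, where $\xi$ is the process of Theorem II.4 with parameters $\beta_C,\sigma_C$.*

Let $\mathcal C^*$ be the set of non-singular classes in $\mathcal C$, and let $\mathbf h_0=\sum_{C\in\mathcal C\setminus\mathcal C^*}\beta_C\mathbf h_C$. Define the polytope
$$\Delta_w=\operatorname{conv}\Big(\Big\{\frac{\mathbf h_C}{\|\mathbf h_C\|}:C\in\mathcal C^*\Big\}\cup\Big\{\frac{\mathbf h_0}{\|\mathbf h_0\|}\Big\}\Big), \tag{13}$$
where the last point is omitted if $\mathbf h_0=0$. Some class of $\mathcal C$ is reachable from a top class and so has $\beta_C>0$. Hence $\Delta_w$ is non-empty. Since sources are singular, every $C\in\mathcal C^*$ has $\beta_C>0$ and $\sigma_C>0$.

**Claim III.9.** *Let $r\ge2$. Almost surely, the trajectory has order $r$ and $\Delta=\Delta_w$. The vector $\mathbf{fr}_{S(n)}$ converges in distribution to a law with support $\Delta_w$. It does not converge in probability unless $\Delta_w$ is a point.*

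*Proof:* We begin with convergence in distribution. By Claim III.7 and Lemma III.8, as processes,
$$T^{-r}\mathbf N(Ts)\Rightarrow\Phi(s):=\frac{s^r}{r!}\mathbf h_0+\sum_{C\in\mathcal C^*}\mathbf h_C\,\mathcal I^{r-1}\xi_C(s). \tag{14}$$
Almost surely, $\|\Phi\|$ is continuous, non-decreasing, and positive on $(0,\infty)$. So there is a unique $\theta>0$ with $\int_0^\theta\|\Phi\|=1$. For $T=n^{1/(r+1)}$, equation (3) says that $\int_0^{t_n/T}T^{-r}L(Ts)\,ds\to1$. The continuous mapping theorem gives
$$\mathbf{fr}_{S(n)}\Rightarrow\mathbf F:=\Phi(\theta)/\|\Phi(\theta)\|\in\Delta_w .$$

To find the support of $\mathbf F$, fix positive numbers $x_C$, $\epsilon$ and $s_0$. We show that, with positive probability,
$$\sup_{s\le s_0}|\xi_C(s)-x_Cs|<\epsilon\qquad\text{for all }C\in\mathcal C^*.$$
By independence it suffices to treat one class. For small $\delta>0$, with positive probability $\xi_C$ stays below $\epsilon/4$ on $[0,\delta]$ and $y=\xi_C(\delta)$ is positive. Near the line $y+x_C(s-\delta)$, $\delta\le s\le s_0$, the diffusion has smooth non-degenerate coefficients. By the support theorem [15], it stays in any given tube around this line with positive probability, as required.

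For large $s_0$ and small $\epsilon$, the displayed event forces $\mathbf F$ to be arbitrarily close to the normalization of $\mathbf h_0+\sum_{C\in\mathcal C^*}x_C\mathbf h_C$. Such points are dense in $\Delta_w$, so the support is $\Delta_w$.

The constants $\beta_C$ do not change when $w$ is replaced by a descendant. Hence, for every $j$,
$$\mathbf{fr}_{S(n)}\Rightarrow\mathbf F\quad\text{also conditionally on }S(0),\dots,S(j). \tag{15}$$
Let $U$ be an open set that meets $\Delta_w$. By (15), the conditional probability that $\mathbf{fr}_{S(n)}\in U$ infinitely often is at least $\Pr(\mathbf F\in U)>0$, for every $j$. By Lévy's zero–one law, this event has probability $1$. Using a countable base of open sets, we get $\Delta_w\subseteq\Delta$ almost surely.

By (15), a limit in probability would be independent of every finite history. It would then be independent of itself, and so constant. This is possible only if $\Delta_w$ is a point.

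It remains to find the order and to prove $\Delta\subseteq\Delta_w$. A single top symbol $a$ is a settled word with the same $r$. Applying (14) to it with $k=1$, we find $c>0$ such that $\Pr(|W_a(T)|\ge cT^r)\ge1/2$ for all large $T$ and all top symbols $a$. The word always contains a top symbol, and its length never decreases. The Markov property at the times $T,2T,\dots$ thus gives
$$\Pr\big(L(t)<cT^r\big)\le2^{-\lfloor t/T\rfloor}.$$
Take $T=t^{1-\epsilon}$ and apply the Borel–Cantelli lemma along integers $t$. Since $\epsilon>0$ is arbitrary, $L(t)\ge t^{r-o(1)}$ almost surely. The reverse bound follows from $\mathbb EL(t)=O(t^r)$ and Markov's inequality at the times $2^i$. So $L(t)=t^{r+o(1)}$, and (3) gives $n=t_n^{r+1+o(1)}$. The order is therefore $r$.

Finally, by Claim III.7 and part 2 of Lemma III.8, $\mathbf N(t)$ is almost surely within $O(t^{r-1/5})=o(L(t))$ of the cone over $\Delta_w$. Hence $\Delta\subseteq\Delta_w$. ∎

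*Proof of Theorem III.1:* Partition the event that some $S(n)$ is settled according to the first such $n$ and the word $S(n)$. There are countably many parts. On each of them, the process continues as a system with a settled starting word.

Parts with $r=0$ lie outside $\mathcal G$. If $r=1$, Claim III.7 gives $\mathbf N(t)/t\to\mathbf y$ almost surely, so the frequencies converge and the order is $1$ by (3). If $r\ge2$, Claim III.9 applies. Outside these parts, case 1 holds by Lemma III.4.

Convergence in distribution passes to countable mixtures. Convergence in probability on $\mathcal G$ implies convergence in probability on each part of $\mathcal G$, and then Claim III.9 shows that $\Delta$ is a point. The converse is immediate. ∎

## IV. The size of the alphabet

### A. A sharp lower bound

We now state the main result of the paper.

**Theorem IV.1.**

1. *Let $S$ be a mutation system over $d$ symbols with $|w|\ge k$. Almost surely on $\mathcal G$, if $\Delta$ has dimension $D\ge1$ and $q$ vertices, then the trajectory has an integer order $r\ge2$ and*
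$$d\ \ge\ q+(r-2)(D+1)+3. \tag{16}$$
2. *Let $\mathcal P$ be any convex polytope of dimension $D\ge1$ with $q$ vertices, and let $r\ge2$ and $k>D$ be integers. There is a mutation system attaining equality in (16) in which, almost surely, the order is $r$ and $\Delta$ is affinely equivalent to $\mathcal P$.*

**Corollary IV.2.** *For every $k$, the following hold.*

1. *If $d\le4$, then $\mathbf{fr}_{S(n)}$ converges almost surely on $\mathcal G$.*
2. *If $d\ge5$, then $\mathbf{fr}_{S(n)}$ converges almost surely on the event*
$$\limsup_{n\to\infty}\frac{\log|S(n)|}{\log n}>1-\frac1{\lceil d/2\rceil}.$$
3. *For every $d\ge5$, there is a system with $|S(n)|=n^{1-1/\lceil d/2\rceil+o(1)}$ almost surely whose frequencies do not converge in probability.*

*Proof of part 1 of Theorem IV.1:* By Section III, we may assume that $w$ is settled, $r\ge2$ and $\Delta=\Delta_w$. We count the symbols level by level.

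- Level $r$ contains at least one symbol.
- Level $r-1$ contains at least $q$ symbols, since (13) lists at most $|\mathcal C|$ points.
- The polytope $\Delta_w$ consists of probability vectors, so its linear span has dimension $D+1$. This span lies in $\mathcal V_{r-1}$. By Lemma III.6, $\dim\mathcal V_j\ge D+1$ for $1\le j\le r-2$. Each of these levels therefore contains at least $D+1$ symbols.
- Level $0$ contains at least two symbols. Indeed, the expected number of symbols of positive level is $O(t^{r-1})$, so the limit $\Phi$ in (14) is supported on tuples of symbols of level $0$. If there were only one such symbol, $\mathbf F$ would be constant and $\Delta_w$ would be a point.

Adding the four counts gives (16). ∎

### B. The construction

Fix an alphabet $\mathcal B$, non-empty words $u_0,\dots,u_m$ over $\mathcal B$, an integer $r\ge2$, and probability vectors $p_1,\dots,p_q$ on $\{0,\dots,m\}$. Add new symbols $\mathsf s,\mathsf b_1,\dots,\mathsf b_q$, and $\mathsf e_{j,i}$ for $1\le j\le r-2$ and $0\le i\le m$. Write $\mathsf e_{0,i}$ for the word $u_i$. The mutation law is
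$$\vartheta(\mathsf s)=\mathsf s\,\mathsf b_1\cdots\mathsf b_q,\qquad \vartheta(\mathsf b_l)=\begin{cases}\mathsf b_l\mathsf b_l&\text{w.p. }1/2\\ \mathsf e_{r-2,i}&\text{w.p. }p_l(i)/2,\end{cases}$$
$$\vartheta(\mathsf e_{j,i})=\mathsf e_{j,i}\,\mathsf e_{j-1,i},\qquad \vartheta(x)=x\quad(x\in\mathcal B).$$
The starting word is any power of $\mathsf s$ of length at least $k$.

**Lemma IV.3.** *Suppose that $r\ge3$, or that the words $u_i$ have a common prefix of length $k-1$. Then almost surely the order is $r$, and $\Delta$ is the convex hull of the normalizations of the vectors $\sum_ip_l(i)\,\mathbf{ct}_{u_i}$, $1\le l\le q$.*

*Proof:* Each symbol forms a critical class, and the non-singular classes are the $\{\mathsf b_l\}$. The starting word is settled. The symbols $\mathsf s$, $\mathsf b_l$ and $\mathsf e_{j,i}$ have levels $r$, $r-1$ and $j$. By Claim III.9, it suffices to show that
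$$\mathbf g_{r-1}(\mathsf b_l)=\tfrac12\sum_ip_l(i)\,\mathbf{ct}_{u_i}. \tag{17}$$

Let $r\ge3$. The word $W_{\mathsf e_{1,i}}(t)$ consists of $\mathsf e_{1,i}$ followed by a Poisson number of copies of $u_i$, with mean $t$. By (1) and (8), $\mathbf g_1(\mathsf e_{1,i})=\mathbf{ct}_{u_i}$. Equation (9) gives $\mathbf g_j(\mathsf e_{j,i})=\mathbf{ct}_{u_i}$ by induction, and one more application gives (17).

Let $r=2$. The word $W_{\mathsf b_l}(t)$ is a concatenation of copies of $\mathsf b_l$ and of the words $u_i$. Their expected numbers are $1$ and $p_l(i)t/2$, respectively. Cut the word at the symbols $\mathsf b_l$. Counts are exactly additive within each remaining piece because of the common prefix, and by (1) the cuts cost $O(1)$ in expectation. Now (8) gives (17). ∎

With $k=1$, $r=2$, $u_0=0$, $u_1=1$, and $p_1,p_2$ the two point masses, the lemma proves the assertions of Example III.2.

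*Proof of part 2 of Theorem IV.1:* Take $\mathcal B=\{0,1\}$, $m=D$ and $u_i=0^{2k-i}1^i$. These words have equal length and the common prefix $0^k$. The tuple $0^{k-i}1^i$ occurs in $u_j$ if and only if $j\ge i$. So the vectors $\mathbf{fr}_{u_i}$ are linearly independent.

Place an affine copy of $\mathcal P$ in the simplex of probability vectors on $\{0,\dots,D\}$, and let $p_1,\dots,p_q$ be its vertices. By Lemma IV.3, $\Delta$ is the image of this copy under the injective linear map $p\mapsto\sum_ip(i)\mathbf{fr}_{u_i}$. The number of symbols is $1+q+(r-2)(D+1)+2$. ∎

*Proof of Corollary IV.2:* Non-convergence on $\mathcal G$ requires $D\ge1$ and $q\ge2$. Then (16) gives $d\ge2r+1\ge5$, and hence $r+1\le\lceil d/2\rceil$. This proves the first two statements.

For the third, use the construction with $r=\lceil d/2\rceil-1$, $u_0=0$, $u_1=1$ and the two point masses. It has $2r+1$ symbols, and we add an unused symbol if $d$ is even. By Lemma IV.3 and Theorem III.1, the frequency of $0$ does not converge in probability. This frequency is a marginal of the frequency of $k$-tuples. ∎

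If auxiliary symbols are free, the construction also realizes every limit set that Theorem III.1 permits.

**Corollary IV.4.** *Every non-empty convex polytope of shift-invariant probability vectors on $\mathcal B^k$ is the almost sure limit set of a mutation system of order $3$ over an alphabet containing $\mathcal B$.*

*Proof:* A shift-invariant probability vector is a non-negative circulation on the de Bruijn graph with edge set $\mathcal B^k$. It is therefore a non-negative combination of the vectors $\mathbf{ct}_{u_i}$, where the $u_i$ are the words of the simple cycles. Normalize the coefficients of the $l$th vertex to obtain $p_l$, and apply Lemma IV.3 with $r=3$. ∎

### C. Limits of the substitution matrix

The convergence criterion of [4] is stated in terms of $\mathbf M^{(k)}$. No criterion of this kind can be necessary and sufficient for general systems.

**Theorem IV.5.** *For every $k\ge1$, the following almost surely growing systems exist over five symbols.*

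1. *Two systems with the same starting word and the same matrix $\mathbf M^{(k)}$. In the first, $\mathbf{fr}_{S(n)}$ converges almost surely to a constant. In the second, every point of $[0,1]$ is almost surely a limit point of the frequency of $0$.*
2. *A system in which the frequencies of $k$-tuples converge almost surely, while those of $(k+1)$-tuples do not converge in probability.*

*Proof:* For the first part, start from $\mathsf s^k$ and keep the rules of Example III.2 for $\mathsf s$, $0$ and $1$. For $x\in\{0,1\}$, write $y=x^k$. The two systems use the respective rules
$$\vartheta(\mathsf b_x)=y\,\mathsf b_x\,y,\qquad\qquad \vartheta(\mathsf b_x)=\begin{cases}y\,\mathsf b_x\,y\,\mathsf b_x\,y&\text{w.p. }1/2\\ y&\text{w.p. }1/2.\end{cases}$$
All these images begin and end with $y$. So tuples that are not contained in an image contribute equally to the two matrices. Inside an image, under either rule, the tuple $y$ occurs twice on average. Each tuple $x^i\mathsf b_xx^{k-1-i}$ occurs once on average, and no other tuple occurs. Hence the matrices agree.

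Both systems are settled with $r=2$. In the first, all classes are singular, so (13) is a point. In the second, $\{\mathsf b_0\}$ and $\{\mathsf b_1\}$ are non-singular. For tuples of length $1$, the vector $\mathbf h_{\{\mathsf b_x\}}$ is supported on the symbol $x$. Claim III.9 gives both assertions.

For the second part, use the construction with $r=2$, starting word $\mathsf s^{k+1}$, the two point masses, and
$$u_0=0^k10^k1,\qquad u_1=0^{k+1}10^{k-1}1 .$$
These words share the prefix $0^k$. In both, every $k$-tuple with at most one symbol $1$ occurs twice, and no other $k$-tuple occurs. However, $10^{k-1}1$ occurs only in $u_1$. Apply Lemma IV.3 and Theorem III.1 with tuple lengths $k$ and $k+1$. ∎

**Remark IV.6.** The matrix need not determine the limiting *expected* frequency either, even when all replacements have the same mean length. Let $w=01$ and $\vartheta(0)=00$, and let $\vartheta(1)$ be $1$ or $111$ with equal probabilities. This is a diagonal urn of the kind studied in [1], with $\mathbf M=2\mathbf I$.

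The processes $z_0$ and $z_1/2$ are independent Yule processes started from $1$ and $1/2$. After multiplication by $e^{-t}$, they converge to Gamma variables with these shape parameters. So the frequency of $0$ tends to $B/(2-B)$, where $B\sim\mathrm{Beta}(1,1/2)$. Its mean is
$$\int_0^1\frac{1-s^2}{1+s^2}\,ds=\frac\pi2-1.$$
The eigenvector formula of [4, Theorem IV.9] gives $1/2$. That formula therefore needs a further hypothesis when the maximal eigenvalue is not simple. We have not used it.

## V. Conclusion

We determined how far the convergence results of [4] extend once the restriction on the mean mutation length is removed. On the event that the length tends to infinity, convergence in distribution and in expectation always holds. Almost sure convergence holds over the DNA alphabet and can fail over five symbols. When it fails, the limit set is a polytope. For $k>D$, inequality (16) gives the exact number of symbols needed for a given shape and order.

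Two questions remain. Our equality cases use $k>D$, and the minimal alphabet for shorter tuples may be larger. In addition, the identity (2) relies on mutations that neither delete a symbol nor depend on its neighbors. We do not know which limit sets become possible when such mutations are allowed.

## Appendix

*Proof of Lemma III.8:* Fix $C\in\mathcal C$. We modify $\varphi_C$ on $H$ to obtain a function $\tilde\varphi_C$ whose drift
$$\delta(a)=\sum_b\mathbf M_{b,a}\tilde\varphi_C(b)-\tilde\varphi_C(a)$$
is constant on each top class and zero elsewhere. A symbol outside $H$ produces no symbol of $H$, and it produces symbols of $C$ only if it lies in $C$. So $\delta=0$ outside $H$, whatever values we choose on $H$.

Let $Q$ be the set of non-critical symbols of level $r-1$. The equations $\delta=0$ on $Q$ determine $\tilde\varphi_C$ on $Q$, because $(\mathbf I-\mathbf M_Q)^{-1}=\sum_i\mathbf M_Q^i$. The solution is non-negative, and it is positive at every symbol of $Q$ from which $C$ is reachable.

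For a top class $C'$ and $a\in C'$, put
$$f(a)=\sum_{b\notin C'}\mathbf M_{b,a}\tilde\varphi_C(b)\ge0,\qquad \beta_{C,C'}=\sum_{a\in C'}f(a)\pi_{C'}(a).$$
The range of the map $x\mapsto x(\mathbf M_{C'}-\mathbf I)$ consists of the row vectors orthogonal to $\pi_{C'}$. We can therefore choose $\tilde\varphi_C$ on $C'$ so that $\delta=\beta_{C,C'}$ on $C'$.

Let $\tilde Z_C(t)=\sum_a\tilde\varphi_C(a)z_a(t)$. The number of symbols from each top class is constant, so
$$\tilde Z_C(t)=\tilde Z_C(0)+\beta_Ct+X_C(t),\qquad \beta_C=\sum_{C'\text{ top}}\beta_{C,C'}\sum_{a\in C'}z_a(0),$$
where $X_C$ is a martingale with bounded jumps. If $C$ is not a source, it is reachable from a source. That source is a top class, and all intermediate symbols on the path lie in $Q$. Hence $\beta_C>0$, which proves part 1.

By (10), $\mathbb E|\tilde Z_C(t)-Z_C(t)|\le K$, so $\mathcal I^{r-1}(\tilde Z_C-Z_C)$ is negligible. If $C$ is singular, only mutations of symbols in $H$ change $\tilde Z_C$. Then (4) gives $\mathbb E\sup_{s\le t}|X_C(s)|=O(t^{1/2})$, which proves part 2.

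For part 3, write $O_1(t)$ for any process whose absolute supremum on $[0,t]$ has mean $O(t)$. Among the symbols outside $H$, only those of $C$ can change $\tilde Z_C$ when they mutate. So for $C,C''\in\mathcal C$, (10) gives
$$\langle X_C,X_{C''}\rangle_t=\mathbb 1_{[C=C'']}\int_0^t\sum_{a\in C}\nu_C(a)z_a(s)\,ds+O_1(t). \tag{18}$$

Let $\psi$ be any row vector on $C$, and put $\Psi=\sum_{a\in C}\psi(a)z_a$. The martingale part of $\Psi$ is $O_1(t)$ by (4) and Lemma III.5. The integrated drift contributed by symbols of $H$ is $O_1(t)$ by (10). Therefore
$$\Psi(t)=\int_0^t\sum_{a\in C}\big(\psi(\mathbf M_C-\mathbf I)\big)(a)\,z_a(s)\,ds+O_1(t). \tag{19}$$
Taking $\psi=\varphi_C$ shows that $Z_C=O_1(t)$. Since $|\Psi|\le KZ_C$, the integral in (19) is $O_1(t)$ for every $\psi$.

The row vector $\nu_C-\sigma_C^2\varphi_C$ on $C$ is orthogonal to $\pi_C$, so it equals $\psi(\mathbf M_C-\mathbf I)$ for some $\psi$. Substituting in (18), and using $|\tilde Z_C^+-Z_C|\le|\tilde Z_C-Z_C|$, we obtain
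$$\langle X_C,X_{C''}\rangle_t=\mathbb 1_{[C=C'']}\,\sigma_C^2\int_0^t\tilde Z_C(s)^+\,ds+O_1(t).$$
Thus $\xi^T_C(s)=\tilde Z_C(Ts)/T$ satisfies the hypotheses of Theorem II.4, with an error of mean $O(1/T)$. Applying the continuous map $\mathcal I^{r-1}$ proves part 3. ∎
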